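\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ex}{\mathcal{X}}
\newenvironment{proofof}[1]{\par\addvspace{6pt}\noindent\textit{Proof of #1.}\ }{\qed\par\addvspace{6pt}}

\title{Thawing Frozen Clients with Existential Honesty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Clients of a state machine replication protocol can stay safe against any number
of corrupt validators if the network is synchronous and one unidentified full
node is honest and always online. They relay each certificate, wait $2\Delta$,
and freeze for good if they see a conflict. We ask whether the freeze can be
lifted by panels of full nodes that are appointed after the fork, from an
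unbounded population, when clients must stay safe even if every panel is
corrupt.

We determine the exact price, which is paid in the wait before confirmation even
when no fork occurs. A panel is good if one of its designated subsets is honest
and always online, and its width is the largest number of disjoint designated
subsets. Consider clients that sleep at most $S$ rounds at a time and stay awake
for $\Delta$ further rounds on waking. Let $\sigma=2\Delta$ if $S=0$ and
$\sigma=S+3\Delta$ otherwise. We want an always-safe finalization layer that
thaws these clients once a good panel is reached among up to $k$ consistently
announced panels of widths $\nu_1,\dots,\nu_k$. Such a layer with wait $W$
exists if and only if
\[
  W\;\geq\;2\Delta+2\sigma\Bigl(\prod_{j=1}^{k}(\nu_j+1)-1\Bigr).
\]
Trying $k$ full nodes one after another thus costs a wait exponential in $k$,
while seating them together costs a linear one. No finite wait supports
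unboundedly many attempts, or even one attempt for clients with unbounded sleep.
The construction is deterministic, and its safety relies neither on the panels,
nor on whoever appoints them, nor on the sleep bound.
\end{abstract}

\section{Introduction}\label{sec.introduction}

In state machine replication (SMR), clients confirm a log of transactions on the
strength of certificates signed by validators. If too many validators are
corrupt or bribed, two conflicting blocks can both be certified. Avarikioti,
Sofikitis and Stefo~\cite{eh} show that clients can survive this without a
single honest validator. They assume a synchronous network with delay $\Delta$
and \emph{existential honesty}: some full node, nobody knows which, is honest
and always online. A client relays each certificate to the full nodes and
confirms it $2\Delta$ rounds later, unless a conflicting certificate has
arrived, in which case it \emph{freezes}. This rule is \emph{always-safe}, since
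no behavior of the validators makes two honest clients disagree.

A frozen client never confirms again, so one fork ends the ledger. The natural
response is to appoint a panel of parties that watched the fork and let it
choose a branch. But whoever could buy the validators may also buy the panel,
and a corrupt panel may rule against a block that some client has already
confirmed. Clients that obey the panel are no longer always-safe. Clients that
may refuse it need a second panel, and perhaps a third. This leads to our
question: can frozen clients thaw without ever trusting those who thaw them, and
how many failed attempts can they survive?

\subsection{Related Work}\label{sec.related}

\noindent\textbf{Freezing and trusted recovery.}
The freezing gadget is due to Sridhar, Zindros and Tse~\cite{bettersafe}, whose
recovery gadget is the work closest to ours. There the environment announces a
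new validator set, and clients restart from the ledger that a majority of this
set endorses. Clients wait longer than validators before accepting a ledger, so
that honest validators know what clients may have confirmed. We reuse this idea.
Their clients may sleep arbitrarily long, but the announcement is trusted: the
new set must really have an honest majority. The construction of~\cite{eh} has
no recovery, and its authors list this among its limits.

\noindent\textbf{Recovery with a bound on the faults.}
Gong et al.~\cite{gong}, Lewis-Pye and Roughgarden~\cite{blr} and
CoBRA~\cite{cobra} repair a fork by evicting the validators that provably caused
it. Orcaella~\cite{orcaella} determines which confirmations of offline clients
such a repair can preserve. Among these works, \cite{blr} also counts
recoveries, and gives the optimal resilience as a function of the number of
safety violations allowed. All of them bound the fraction of Byzantine
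validators. We allow no safety violation and assume no such bound.

\noindent\textbf{One honest party in a known set.}
The Dolev--Strong protocol~\cite{ds} needs only one honest party among $n$ known
ones. Buterin~\cite{buterin99,timeliness} extended it to online observers and
proposed it as a tool against majority attacks. Sridhar et
al.~\cite{adversary-majority} prove that it gives SMR for always-on clients, and
that sleepy clients cannot have both safety and liveness against half of the
validators. These protocols have latency linear in $n$ and fix the $n$ signers
before any client confirms. We borrow their rule that each signature extends a
deadline. With unboundedly many unknown identities and no other restriction on
the adversary, agreement is impossible~\cite{permissionless}.

\noindent\textbf{Grades and scenarios.}
Our scores are a form of graded agreement with many grades~\cite{fm,proxcensus}.
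Successive untrusted arbiters appear in phase-king protocols~\cite{bgp}, where
an honest supermajority restores the grades after each corrupt king. Here nobody
can restore them. Our lower bound uses the scenario technique of Fischer, Lynch
and Merritt~\cite{flm}, to which it adds an adaptive search.

\subsection{Our Work}

In the works above, safety through a recovery rests on the honesty of some
identified set of parties. We study recovery in which such an assumption is used
for liveness only, and may turn out to be false several times.

\noindent\textbf{Assumptions.}
We keep the synchronous network and the existential honesty of~\cite{eh}, and we
assume nothing about the validators. After a fork, an \emph{appointer} may name
panels of full nodes, one after another. A panel comes with a family $\HH$ of
subsets of its members, and is \emph{good} if one of these subsets is entirely
honest. Its \emph{width} $\nu$ is the largest number of pairwise disjoint sets
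in $\HH$. A single node has width $1$, and so does a panel that relies on an
honest majority. A panel that relies on one honest member out of $n$ has width
$n$. Safety must hold whatever the appointer and the panels do. Thawing is
required only if the appointments are announced consistently, a good panel is
reached, and the client sleeps at most $S$ rounds at a time.

\noindent\textbf{Contributions.}
The \emph{wait} is the time from receiving a certificate to confirming it when
there is no fork. We find the least wait that allows $k$ attempts with widths
$\nu_1,\dots,\nu_k$. It is $2\Delta+2\sigma(\prod_j(\nu_j+1)-1)$, where
$\sigma=2\Delta$ for $S=0$ and $\sigma=S+3\Delta$ otherwise (\Cref{thm.exact}).
\begin{itemize}
\item \emph{An always-safe layer that thaws.} For every integer $P\geq1$ we give
a deterministic finalization layer with wait $2\Delta+2\sigma(P-1)$. It is safe
for all honest clients, however long they sleep (\Cref{thm.safety}). The number
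$P$ acts as a credit that each attempt divides by $\nu+1$. While the credit is
at least $1$, a good panel thaws the clients under the conditions above
(\Cref{thm.liveness}).
\item \emph{A matching lower bound.} If panels may be drawn from an unbounded
population of full nodes, no finalization layer saves a single round
(\Cref{thm.lower}). This holds even if all keys are known in advance, the
appointer never equivocates, and the layer is randomized with small error.
\item \emph{Limits of recovery.} For clients that never sleep, trying ten nodes
in turn needs a wait of $4094\Delta$, and seating them on one panel needs
$42\Delta$. No finite wait supports unboundedly many attempts. None supports one
attempt for clients with unbounded sleep, even if the node appointed is the
honest one. Hence, for the clients of~\cite{eh}, no panel can lift the freeze
safely, and the wait of $2\Delta$ is optimal (\Cref{cor.limits}).
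\end{itemize}

\noindent\textbf{Organization.}
\Cref{sec.model} defines the problem. The layer is described in
\Cref{sec.construction} and its guarantees in \Cref{sec.analysis}.
\Cref{sec.necessity} presents the lower bound, and \Cref{sec.discussion} says
what is not covered. Full proofs follow the references.

\section{Model}\label{sec.model}

\subsection{System Model}

\noindent\textbf{Validators and candidates.}
Validators run a protocol that certifies blocks. A \emph{candidate} for a block
$p$ is a valid certified block with parent $p$. It travels with a witness from
which anyone can check this. The adversary decides which blocks are certified,
and hands them to any parties at any rounds.

We fix $p$ and study how clients confirm one candidate for it. For SMR, parties
run one such \emph{instance} for every block, with signatures that name the
instance. The ledger of a client is the chain obtained by following its
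confirmations from genesis. If honest clients agree in every instance, then by
induction on the height their ledgers are prefixes of one another.

\noindent\textbf{Full nodes and clients.}
There are arbitrarily many of each. An honest full node follows its program, is
awake in every round, and has a link to every honest client. At least one full
node is honest. A full node can generate a signing key, which need not be
registered. Clients have no links to each other. A client may sleep, during
which it keeps its state but neither sends nor receives.

\noindent\textbf{Time and network.}
Rounds are numbered $0,1,2,\dots$, and every awake party knows the round number.
Each round has a receive phase followed by a send phase. Let $\Delta\geq1$ be a
known integer. A message sent over a link between honest parties at round $r$
arrives by round $r+\Delta$ if its recipient is awake throughout $[r,r+\Delta]$.
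Otherwise it may be lost. By convention, in negative rounds every party is awake
and holds nothing.

\begin{definition}[Freshness]\label{def.fresh}
A client is \emph{$S$-fresh} if it never sleeps for more than $S$ consecutive
rounds and, whenever it wakes at a round $t$, stays awake through round
$t+\Delta$. We put $\sigma=2\Delta$ if $S=0$ and $\sigma=S+3\Delta$ if $S\geq1$.
\end{definition}

The number $\sigma$ bounds the time for a message to travel from one $S$-fresh
client to another through an honest full node that keeps resending it.

\begin{definition}[Panel]\label{def.panel}
A \emph{panel type} consists of $n$ seats and a nonempty family $\HH$ of
nonempty sets of seats. For a set $X$ of seats, $\nu(X)$ is the largest number
of pairwise disjoint sets of $\HH$ contained in $X$. The \emph{width} $\nu$ is
the value of $\nu(X)$ on the set of all seats. A \emph{panel} fills the seats
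with distinct full nodes, its \emph{members}, given by their keys. It is
\emph{good} if some set of $\HH$ is filled with honest full nodes only.
\end{definition}

We identify members with their seats. If $\HH$ consists of all sets of $h$
seats, then $\nu=\lfloor n/h\rfloor$. If any two sets of $\HH$ intersect, then
$\nu=1$.

\noindent\textbf{Appointments.}
The \emph{appointer} holds a key that everyone knows. It may stand for a
governance body or for a quorum of validators. An \emph{appointment} $A_j$ is a
message signed with this key. It contains an index $j\geq1$, a date $I_j\geq0$,
a panel with its type, and two distinct candidates as evidence of a fork. The
appointer is \emph{orderly} in an execution if it uses the indices $1,2,\dots$
in order, signs at most one appointment for each, and each $A_j$ reaches every
honest full node by round $I_j+\Delta$. An orderly appointer may still name bad
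panels.

\noindent\textbf{Adversarial model.}
The adversary controls the validators, the appointer, and every client and full
node that is not honest. He schedules messages within the bound $\Delta$,
decides when clients sleep, and sees what honest clients confirm. Signatures are
ideal.

\subsection{Ledger Properties}

A \emph{finalization layer} consists of a program for clients and a program for
full nodes, which may exchange arbitrary messages. A client confirms at most one
candidate, and cannot take it back.

\begin{definition}[Safety]\label{def.safety}
A layer is \emph{always-safe} if there is no execution in which two honest
clients confirm different candidates.
\end{definition}

\begin{definition}[Wait]\label{def.wait}
Let $W\geq0$ be an integer. A layer has \emph{wait} $W$ if, in every execution
in which only one candidate is certified, an honest client that receives it at
round $t$ and is awake throughout $[t,t+W]$ confirms it by round $t+W$.
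\end{definition}

\begin{definition}[Recovery]\label{def.recovery}
A \emph{plan} is a sequence of $k\geq0$ panel types. A layer \emph{recovers} for
a plan under sleep $S$ if every honest $S$-fresh client eventually confirms a
candidate in every execution of the following kind: the appointer is orderly, it
issues exactly $j$ appointments for some $1\leq j\leq k$, their types are the
first $j$ types of the plan, and the last panel is good.
\end{definition}

Thus a good panel must succeed without help from later ones, and clients must
not be misled by the panels before it.

\section{Construction}\label{sec.construction}

The layer has two parameters, the sleep bound $S$ and an integer \emph{credit}
$P\geq1$. Its wait is $W=2\Delta+2\sigma(P-1)$. Full nodes run \Cref{alg.node}
and clients run \Cref{alg.client}. We write $a\wedge b$ for $\min\{a,b\}$ and
order blocks lexicographically.

\noindent\textbf{Tokens.}
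A \emph{token} is a candidate, an appointment, or a vote. A \emph{vote} for a
candidate $v$ under $A_i$ is a signature on $(A_i,v)$ by a member of the panel
of $A_i$. A party that holds a token also holds the tokens inside it. Tokens are
identified by their content, so two certificates for one block give the same
token, as do two votes by one member on the same pair. Every party stores the
tokens it receives, with their rounds of first arrival.

\noindent\textbf{Attentive clients.}
A round $x$ is \emph{current} for a client if the client is awake throughout
$[x-\Delta,x]$. A client is \emph{attentive} at round $x$ if it held no token at
some current round $x_0\leq x$, and every $\sigma-2\Delta+1$ consecutive rounds
in $[x_0,x]$ include a current one. A client can check this by itself. An
$S$-fresh client is always attentive (\Cref{lem.delivery}).

\noindent\textbf{Schedule.}
Let $A_1,\dots,A_j$, with $j\geq1$, be appointments with indices $1,\dots,j$.
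Let the panel of $A_i$ have $n_i$ seats, width $\nu_i$ and function
$\nu_i(\cdot)$. Put
\[
  P_0=P,\qquad P_i=\Bigl\lfloor\frac{P_{i-1}}{\nu_i+1}\Bigr\rfloor,\qquad
  \Lambda_i=2\sigma P_i .
\]
The sequence is \emph{admissible} if $P_j\geq1$, or equivalently if
$\prod_{i\leq j}(\nu_i+1)\leq P$. For an admissible sequence,
\begin{equation}\label{eq.margin}
  \Lambda_i\geq2\sigma,\qquad (\nu_i+1)\Lambda_i\leq\Lambda_{i-1},\qquad
  W-2\Delta=\Lambda_0-2\sigma .
\end{equation}
Let $E_0=I_1+\sigma+\Lambda_0$. Attempt $i\geq1$ has a start $T_i$, deadlines
$D_{i,r}$ for $0\leq r\leq n_i$, and an end $E_i$:
\[
  T_i=\max\{E_{i-1},\,I_i+\sigma\},\qquad D_{i,r}=T_i+2r\Lambda_i,\qquad
  E_i=D_{i,n_i}+\Lambda_i .
\]

\noindent\textbf{Scores.}
Fix an admissible sequence, an honest party $z$ and a block $v$. Let $t^z(v)$ be
the first round at which $z$ holds $v$ as a candidate, and let $u^z(v)$ be the
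first round at which it holds a candidate other than $v$. For a nonempty set $X$
of members of panel $i$, let $t_i^z(v,X)$ be the first round at which $z$ holds
the votes of all of $X$ for $v$ under $A_i$. These times are $\infty$ if the
event never happens, and we put $t_i^z(v,\emptyset)=-\infty$. With
$\beta_i(X)=(2\nu_i(X)-\nu_i)\Lambda_i$, the \emph{scores} of $v$ are
\begin{align}
  s_0^z(v)&=\bigl(u^z(v)\wedge E_0\bigr)-\bigl(t^z(v)\wedge E_0\bigr),
  \label{eq.s0}\\
  s_i^z(v)&=\max_X\,\min\Bigl\{\,s_{i-1}^z(v)+\beta_i(X),\;\;
     D_{i,|X|}-\bigl(t_i^z(v,X)\wedge E_i\bigr)\Bigr\},\label{eq.si}
\end{align}
where $X$ ranges over all sets of members of panel $i$. A party that holds the
sequence can compute $s_i^z$ from round $E_i$ on. For a client $c$, the block
$v$ is \emph{high} at level $i$ if $s_i^c(v)>\Lambda_i-\sigma$, and \emph{low}
at level $i$ if $s_i^c(v)\leq-(\Lambda_i-\sigma)$.

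\begin{algorithm}[t]
\caption{A full node $a$ at round $x$.}\label{alg.node}
\small
\begin{algorithmic}[1]
\State store the tokens received
\If{no two stored appointments have the same index}
  \ForAll{stored admissible $A_1,\dots,A_i$ with $a$ on the panel of $A_i$}
    \If{$x=D_{i,r}+\Lambda_i$ for some $r\in\{0,\dots,n_i\}$}
      \ForAll{stored candidates $v$ that $a$ has not voted for under $A_i$}
        \If{some $X$ has $|X|=r$, $t_i^a(v,X)\leq x$ and
            $s_{i-1}^a(v)+\beta_i(X)>-\Lambda_i$}
          \State vote for $v$ under $A_i$ and store the vote
          \Comment{$X$ \emph{justifies} the vote}
        \EndIf
      \EndFor
    \EndIf
  \EndFor
\EndIf
\State send all stored tokens to every client
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{An awake client $c$ at round $x$. After confirming, it runs only the
first line.}\label{alg.client}
\small
\begin{algorithmic}[1]
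\State store the new tokens received and send them to every full node
\If{$x$ is current, $c$ holds exactly one candidate $v$, and $x\geq t^c(v)+W$}
  \State confirm $v$ \Comment{Fast rule}
\ElsIf{$c$ is attentive and holds no two appointments with the same index}
  \ForAll{stored admissible $A_1,\dots,A_j$ with $E_j\leq x$}
    \If{$c$ held $A_i$ at round $I_i+\sigma$ for every $i\leq j$}
      \If{every stored candidate is high or low at level $j$}
        \State $v\gets$ the least high candidate, or the lesser one in $A_1$ if
               none is high
        \State confirm $v$ and stop \Comment{Slow rule}
      \EndIf
    \EndIf
  \EndFor
\EndIf
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Intuition.}
The fast rule is the freezing gadget of~\cite{bettersafe,eh} with a longer wait.
The score $s_0(v)$ is the lead of $v$ over its rivals, and an attentive client
measures it within $\sigma$ of any honest full node. A fast confirmation of $v$
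implies a lead of more than $\Lambda_0-2\sigma$ at that node.

Suppose $\nu_1+1$ divides $P$, and cut $[-\Lambda_0,\Lambda_0]$ into $\nu_1+1$
cells of length $2\Lambda_1$. The first attempt moves the origin of the scores
to the center $-\beta_1(X)$ of one cell. A score near either end of the interval
keeps its sign whichever cell is chosen. So a corrupt panel cannot overturn a
confirmation. It can only shrink the margin from $\Lambda_0$ to $\Lambda_1$.

A good panel steers the origin away from the honest clients. Without votes the
origin lies in the top cell, and each further disjoint set of $\HH$ among the
voters lowers it by one cell. An honest member votes when the origin is in its
own cell or a lower one. Hence either the origin stays well above some honest
member, or all honest members vote and push it well below one of them. The
deadlines, which grow with the number of votes as in~\cite{ds}, discount votes
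that corrupt members release too late for the honest ones to answer.

\section{Analysis}\label{sec.analysis}

The proofs for this section are given in \Cref{app.analysis}. Both theorems rest
on two properties of the scores.

\begin{lemma}[Scores]\label{lem.scores}
Fix an admissible sequence $A_1,\dots,A_j$ and a block $v$.
\begin{enumerate}
\item If $F$ is an honest full node and $c$ is an honest client that is
attentive at some round $x\geq E_j$, then $|s_i^c(v)-s_i^F(v)|\leq\sigma$ for
all $0\leq i\leq j$.
\item For every honest party $z$ and all $0\leq i\leq l\leq j$, we have
$|s_l^z(v)-s_i^z(v)|\leq\Lambda_i-\Lambda_l$.
\end{enumerate}
\end{lemma}

The error in item~1 does not grow with $i$, because \eqref{eq.si} uses only
shifts, minima and maxima. This is what makes the wait exactly optimal.

\subsection{Safety}

\begin{theorem}[Safety]\label{thm.safety}
The layer of \Cref{sec.construction} is always-safe. This includes executions in
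which every panel is corrupt, the appointer is not orderly, and clients sleep
arbitrarily long.
\end{theorem}

The proof reads every confirmation as a statement about the scores of one honest
full node. By item~1 of \Cref{lem.scores} these statements are true, and by
item~2 no later attempt reverses them.

\subsection{Liveness}

\begin{theorem}[Liveness]\label{thm.liveness}
The layer of \Cref{sec.construction} has the following properties.
\begin{enumerate}
\item If only one candidate is certified, an honest client that receives it at
round $t$ confirms it by its first current round $x\geq t+W$. In particular, the
layer has wait $W=2\Delta+2\sigma(P-1)$.
\item Suppose that the appointer is orderly, that its first $j$ appointments
satisfy $\prod_{i\leq j}(\nu_i+1)\leq P$, and that the panel of $A_j$ is good.
Then every honest $S$-fresh client confirms a candidate by the first round
$x\geq E_j$ at which it is awake.
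\end{enumerate}
\end{theorem}

Attempt $j$ lasts $E_j-T_j=(2n_j+1)\Lambda_j$ rounds. The layer does not depend
on the plan, so the appointer may choose the type of each panel after seeing the
earlier ones fail.

\section{Necessity of the Wait}\label{sec.necessity}

We now show that the wait cannot be shortened. Fix any finalization layer and a
plan with widths $\nu_1,\dots,\nu_k$. In this section
$P_j=\prod_{i>j}(\nu_i+1)$ and $P=P_0$.

\noindent\textbf{The line.}
For odd $g$, the \emph{line of length $g$} has clients $c_0,\dots,c_g$ and
nonempty groups $G_1,\dots,G_g$ of full nodes, each large enough to fill any
panel of the plan. All of them run the programs of the layer. The nodes of $G_i$
are linked to each other, to $c_{i-1}$ and to $c_i$. A message sent over a link
at round $r$ arrives at round $r+\Delta$ if its recipient is awake throughout
$[r,r+\Delta]$. All other messages of these parties are lost. For $0<i<g$, the
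client $c_i$ takes two naps of $S$ rounds, which start at rounds
\[
  2\Delta+(i-1)\sigma\qquad\text{and}\qquad 2\Delta+(g-i-1)\sigma .
\]
Clients are awake at all other times. At round $0$, the client $c_0$ receives a
candidate $v$ and the client $c_g$ receives a different candidate $v'$.

\noindent\textbf{The search attack.}
Take $g=2P-1$ and suppose the layer has wait $W<2\Delta+2\sigma(P-1)$. The
appointer proceeds as follows.
\begin{enumerate}
\item It does nothing through round $W$. By then neither end has heard of the
other, so $c_0$ has confirmed $v$ and $c_g$ has confirmed $v'$.
\item Before attempt $j$, it knows an even index $e$ such that $c_e$ and
$c_{e+2P_{j-1}-1}$ have confirmed different candidates. Initially $e=0$.
\item It picks $\nu_j$ disjoint sets in the family of the $j$-th type, and fills
the $l$-th of them with nodes of $G_{e+2lP_j}$, for $l=1,\dots,\nu_j$. Extra
nodes that stay silent take the other seats. It sends this appointment,
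correctly dated and with evidence $v,v'$, to all full nodes.
\item It waits until both neighbors of each of these groups have confirmed. The
groups cut the current segment into $\nu_j+1$ segments of $2P_j$ clients. It
continues with one whose two ends disagree.
\end{enumerate}
Each group may be the honest one, so its two neighbors must confirm when it is
appointed, and they must agree. After $k$ attempts, however, the two ends that
disagree are neighbors.

\begin{theorem}[Necessity of the wait]\label{thm.lower}
If an always-safe layer has wait $W$ and recovers under sleep $S$ for a plan
with widths $\nu_1,\dots,\nu_k$, then $W\geq2\Delta+2\sigma(P-1)$, where
$P=\prod_j(\nu_j+1)$. This remains true if safety is required only for $S$-fresh
clients and an orderly appointer, if the keys of all full nodes are known in
advance, and if the layer is randomized and violates each of the three
properties with probability at most $\varepsilon<1/(3P)$ against every
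adversary.
\end{theorem}

The proofs for this section are given in \Cref{app.necessity}. The two bounds
meet.

\begin{theorem}[Exact wait]\label{thm.exact}
Fix $S\geq0$ and a plan with widths $\nu_1,\dots,\nu_k$. An always-safe layer
with wait $W$ that recovers for this plan under sleep $S$ exists if and only if
\[
  W\;\geq\;2\Delta+2\sigma\Bigl(\prod_{j=1}^k(\nu_j+1)-1\Bigr).
\]
\end{theorem}

\begin{corollary}[Limits of recovery]\label{cor.limits}
Let an always-safe layer have wait $W$. Then $W\geq2\Delta$. If the layer
recovers under sleep $S$ for a plan of length $k$, then
\[
  k\;\leq\;\log_2\Bigl(1+\frac{W-2\Delta}{2\sigma}\Bigr).
\]
Hence it does not recover for plans of unbounded length, even with $S=0$, and it
does not recover under every $S$ for any plan with $k\geq1$.
\end{corollary}

Our good panels rely on members that were online during the fork. This cannot be
avoided. Call a full node a \emph{latecomer} if it follows its program but
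starts running only at a round chosen by the adversary, no later than its
appointment.

\begin{proposition}[Latecomers]\label{prop.late}
If panels filled with latecomers also count as good, then no always-safe layer
with a finite wait recovers for a plan with $k\geq1$, even under sleep $0$.
\end{proposition}

\section{Discussion}\label{sec.discussion}

\paragraph{Who pays.}
The two ends of the line never sleep, and each sees no fork before it confirms.
So the price falls on always-on clients in ordinary executions. If clients that
sleep $S$ rounds are to be thawed even once, the wait exceeds $2S$. For long
sleeps this is impractical, and the alternative is to trust the recovery for
safety, as in~\cite{bettersafe}.

\paragraph{A small population.}
The search attack needs a number of eligible full nodes that grows with $P$. If
only $N$ known nodes are eligible, the appointer can seat them all on one panel
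of width $N$. That panel is good as soon as any of them is honest, and a wait of
$2\Delta+2\sigma N$ suffices. The exponential cost arises when the eligible
nodes are too many to seat together, or are not known.

\paragraph{What is not covered.}
The layer makes clients agree on a branch. It does not make validators build on
that branch, and it does not prevent censorship. We have not analyzed the
incentives of panels. We have also not optimized communication or computation:
full nodes resend their store in every round, and \eqref{eq.si} ranges over all
sets of members. For threshold panels it suffices to consider, for each $r$, the
$r$ earliest votes.

\begin{thebibliography}{99}

\bibitem{cobra}
Avarikioti, Z., Kokoris Kogias, E., Neiheiser, R., Stefo, C.: CoBRA: A universal
strategyproof confirmation protocol for quorum-based proof-of-stake blockchains.
arXiv:2503.16783 (2025)

\bibitem{eh}
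Avarikioti, Z., Sofikitis, O., Stefo, C.: Playing the SMR game with existential
honesty. arXiv:2611.24586 (2026)

\bibitem{bgp}
Berman, P., Garay, J.A., Perry, K.J.: Towards optimal distributed consensus. In:
FOCS (1989)

\bibitem{buterin99}
Buterin, V.: A guide to 99\% fault tolerant consensus. Blog post (2018)

\bibitem{timeliness}
Buterin, V.: Timeliness detectors and 51\% attack recovery in blockchains.
Ethereum Research, \url{https://ethresear.ch/t/6925} (2020)

\bibitem{ds}
Dolev, D., Strong, H.R.: Authenticated algorithms for Byzantine agreement. SIAM
J. Comput. \textbf{12}(4), 656--666 (1983)

\bibitem{fm}
Feldman, P., Micali, S.: An optimal probabilistic protocol for synchronous
Byzantine agreement. SIAM J. Comput. \textbf{26}(4), 873--933 (1997)

\bibitem{flm}
Fischer, M.J., Lynch, N.A., Merritt, M.: Easy impossibility proofs for
distributed consensus problems. Distributed Computing \textbf{1}(1), 26--39
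(1986)

\bibitem{proxcensus}
Fitzi, M., Liu-Zhang, C.D., Loss, J.: A new way to achieve round-efficient
Byzantine agreement. In: PODC (2021)

\bibitem{gong}
Gong, T., Camilo, G.F., Nayak, K., Lewis-Pye, A., Kate, A.: Recover from
excessive faults in partially-synchronous BFT SMR. In: USENIX Security (2025)

\bibitem{orcaella}
Kokoris-Kogias, L., Sonnino, A.: Orcaella: Recoverable flexible consensus.
arXiv:2607.04789 (2026)

\bibitem{permissionless}
Lewis-Pye, A., Roughgarden, T.: Permissionless consensus. arXiv:2304.14701
(2023)

\bibitem{blr}
Lewis-Pye, A., Roughgarden, T.: Beyond optimal fault-tolerance. In: AFT (2025)

\bibitem{adversary-majority}
Sridhar, S., Tas, E.N., Neu, J., Zindros, D., Tse, D.: Consensus under adversary
majority done right. In: Financial Cryptography and Data Security (2025)

\bibitem{bettersafe}
Sridhar, S., Zindros, D., Tse, D.: Better safe than sorry: Recovering after
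adversarial majority. arXiv:2310.06338 (2023)

\end{thebibliography}

\appendix

\section{Proofs of \Cref{sec.analysis}}\label{app.analysis}

We first record how fast tokens travel.

\begin{lemma}[Delivery]\label{lem.delivery}
Let $F$ be an honest full node and $c$ an honest client.
\begin{enumerate}
\item If $c$ holds a token at round $r$, then $F$ holds it at round $r+\Delta$.
\item If $x$ is current for $c$, then $c$ holds at round $x$ every token that
$F$ held at round $x-\Delta$.
\item If $c$ is attentive at round $x$, and $F$ holds a token at a round $r$
with $r+\sigma-\Delta\leq x$, then $c$ holds it at round $r+\sigma-\Delta$.
\item If $c$ is $S$-fresh, then it is attentive at every round.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1. The client sends each token to $F$ on arrival, and $F$ is always awake.

Item 2. If $x<\Delta$, then $F$ held nothing. Otherwise $F$ sends its store at
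round $x-\Delta$, and $c$ is awake throughout $[x-\Delta,x]$.

Item 3. Let $x_0$ be the current round in the definition of attentiveness. Since
$c$ held no token at $x_0$, item~2 gives $r+\Delta>x_0$. The interval
$[r+\Delta,r+\sigma-\Delta]$ therefore lies in $[x_0,x]$. It has
$\sigma-2\Delta+1$ rounds, so one of them is current, and item~2 applies.

Item 4. Take $x_0=-1$. If $S=0$, every round is current. Let $S\geq1$. A maximal
run of rounds that are not current begins with the first round of a nap. If $c$
wakes from that nap at round $t$, then $t+\Delta$ is current. So the run has at
most $S+\Delta=\sigma-2\Delta$ rounds. \qed
\end{proof}

\begin{proofof}{\Cref{lem.scores}}
Item 1. Let $\tau^z$ stand for one of $t^z(v)$, $u^z(v)$, or $t_i^z(v,X)$ with
$X\neq\emptyset$. Each is the first round at which the store of $z$ satisfies a
condition that is preserved by adding tokens. We claim that for every $E\leq x$,
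\begin{equation}\label{eq.times}
  -\Delta\;\leq\;(\tau^c\wedge E)-(\tau^F\wedge E)\;\leq\;\sigma-\Delta .
\end{equation}
The left inequality follows from $\tau^F\leq\tau^c+\Delta$, which is item~1 of
\Cref{lem.delivery}. For the right one, suppose first that
$\tau^F+\sigma-\Delta\leq E$. Then $\tau^F\wedge E=\tau^F$, and item~3 of that
lemma gives $\tau^c\leq\tau^F+\sigma-\Delta$. Otherwise
$\tau^c\wedge E\leq E\leq(\tau^F\wedge E)+\sigma-\Delta$.

By \eqref{eq.s0} and \eqref{eq.times}, $s_0^c(v)-s_0^F(v)$ is the difference of
two numbers in $[-\Delta,\sigma-\Delta]$, so its absolute value is at most
$\sigma$. Now let $i\geq1$ and compare \eqref{eq.si} for $c$ and for $F$. For
each $X$, the first entries of the minimum differ by at most $\sigma$ by
induction. The second entries are both $+\infty$ if $X=\emptyset$, and otherwise
differ by at most $\sigma$ by \eqref{eq.times}. Minima and maxima preserve this
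bound.

Item 2. The set $X=\emptyset$ gives $s_i^z(v)\geq s_{i-1}^z(v)-\nu_i\Lambda_i$.
Every $X$ has $\beta_i(X)\leq\nu_i\Lambda_i$, so
$s_i^z(v)\leq s_{i-1}^z(v)+\nu_i\Lambda_i$. By \eqref{eq.margin},
$\nu_i\Lambda_i\leq\Lambda_{i-1}-\Lambda_i$. Summing over the levels gives the
claim.
\end{proofof}

The algorithms look only at stored candidates. The next lemma shows that this
loses nothing.

\begin{lemma}[Unseen blocks]\label{lem.unseen}
Fix an admissible sequence $A_1,\dots,A_j$. Suppose an honest party $z$ holds
$A_1$ at round $I_1+\sigma$ and does not hold $v$ at round $E_0$. Then
$s_i^z(v)\leq-\Lambda_i$ for all $0\leq i\leq j$.
\end{lemma}

\begin{proof}
The evidence in $A_1$ gives $u^z(v)\leq I_1+\sigma=E_0-\Lambda_0$, while
$t^z(v)\wedge E_0=E_0$. So $s_0^z(v)\leq-\Lambda_0$. Now apply item~2 of
\Cref{lem.scores}. \qed
\end{proof}

\begin{proofof}{\Cref{thm.safety}}
Fix an honest full node $F$. We first translate each rule into a statement about
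$F$.

Suppose an honest client $c$ confirms $v$ by the fast rule at round $x$. By
items~1 and~2 of \Cref{lem.delivery}, $t^F(v)\leq x-W+\Delta$ and
$u^F(v)>x-\Delta$. Hence
\begin{equation}\label{eq.fast}
  u^F(v)\;>\;t^F(v)+W-2\Delta .
\end{equation}

For an admissible sequence, call a block $w$ \emph{won} at level $i$ if
$s_i^F(w)>\Lambda_i-2\sigma$, and \emph{lost} at level $i$ if
$s_i^F(w)\leq-(\Lambda_i-2\sigma)$. No block is both, since
$\Lambda_i\geq2\sigma$. By item~2 of \Cref{lem.scores}, a block that is won at
one level is won at all later levels, and likewise for lost.

Suppose an honest client $c$ confirms by the slow rule with $A_1,\dots,A_j$.
Every block is then high or low for $c$ at level $j$. For stored candidates the
rule checks this, and all other blocks are low by \Cref{lem.unseen}. By item~1
of \Cref{lem.scores}, we obtain:
\begin{itemize}
\item[$(*)$] the high candidates of $c$ are won at level $j$, and every other
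block is lost at level $j$.
\end{itemize}
Now consider two confirmations by honest clients.

Case 1: both use the fast rule. Since $W\geq2\Delta$, inequality \eqref{eq.fast}
says that the confirmed candidate reached $F$ strictly before every other
candidate. At most one candidate has this property.

Case 2: one client confirms $v$ by the fast rule, and a client $c$ uses the slow
rule with $A_1,\dots,A_j$. Then $F$ holds $A_1$, and so two distinct candidates,
by round $I_1+\sigma+\Delta\leq E_0$. Thus $t^F(v)<u^F(v)\leq E_0$. By
\eqref{eq.fast} and \eqref{eq.margin},
\[
  s_0^F(v)=u^F(v)-t^F(v)>\Lambda_0-2\sigma .
\]
For $w\neq v$ we have $u^F(w)\leq t^F(v)$ and $t^F(w)\wedge E_0\geq u^F(v)$, so
$s_0^F(w)\leq-s_0^F(v)$. Hence $v$ is won and every other block is lost at level
$0$, and therefore at level $j$. By $(*)$, the set of high candidates of $c$ is
$\{v\}$, and $c$ confirms $v$.

Case 3: $c$ uses the slow rule at round $x$ with $A_1,\dots,A_i$, and $c'$ uses
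it at round $x'\geq x$ with $A'_1,\dots,A'_j$. Let $l\leq i$, and let $I_l$ and
$E_l$ refer to the sequence of $c$. The client $c$ held $A_l$ at round
$I_l+\sigma$, so $F$ held it at round $I_l+\sigma+\Delta$. We have
$I_l+2\sigma\leq E_l\leq x'$, and $c'$ is attentive at $x'$. By item~3 of
\Cref{lem.delivery}, $c'$ holds $A_l$ at round $x'$. Since $c'$ holds no two
appointments with the same index, $A_l=A'_l$ for all $l\leq\min\{i,j\}$.

So one sequence is a prefix of the other, and they define the same scores up to
level $\min\{i,j\}$. By $(*)$, every block is won or lost at that level, and it
keeps this status at level $\max\{i,j\}$. By $(*)$ again, $c$ and $c'$ have the
same set of high candidates. They also have the same $A_1$. Hence they confirm
the same candidate.
\end{proofof}

\begin{proofof}{\Cref{thm.liveness}}
Item 1. With only one candidate, the fast rule applies at every current round
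$x\geq t+W$. If the client is awake throughout $[t,t+W]$, then $t+W$ is current,
because $W\geq\Delta$.

Item 2. The sequence $A_1,\dots,A_j$ is admissible, and no two appointments
share an index. Let $c$ be an honest $S$-fresh client. Every honest full node
holds $A_i$ at round $I_i+\Delta$. By items~3 and~4 of \Cref{lem.delivery}, $c$
is always attentive and holds $A_i$ at round $I_i+\sigma$. It remains to show
that every block $v$ is high or low for $c$ at level $j$. The slow rule then
applies at every round $x\geq E_j$ at which $c$ is awake.

Write $\Lambda$, $\beta$, $\nu(\cdot)$ and $D_r$ for $\Lambda_j$, $\beta_j$,
$\nu_j(\cdot)$ and $D_{j,r}$. All votes below are for $v$ under $A_j$. Let $M$
be the set of honest members of the panel. It contains a set of the family of
the panel, so it is nonempty. Every member of $M$ holds $A_1,\dots,A_j$ and
knows its scores of level $j-1$ by round $T_j$.

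Case 1: some $a\in M$ never votes. We show that $v$ is low. Let $X$ be any set
of members and $r=|X|$. We claim that
\begin{equation}\label{eq.alt}
  s_{j-1}^a(v)+\beta(X)\leq-\Lambda
  \qquad\text{or}\qquad t_j^a(v,X)>D_r+\Lambda .
\end{equation}
Suppose both fail. Then $s_{j-1}^a(v)>-(\nu_j+1)\Lambda\geq-\Lambda_{j-1}$, so
$a$ holds $v$ at round $E_0$ by \Cref{lem.unseen}. At round $D_r+\Lambda$, the
set $X$ therefore justifies a vote by $a$, which is a contradiction.

If the first alternative of \eqref{eq.alt} holds, then
$s_{j-1}^c(v)+\beta(X)\leq-\Lambda+\sigma$ by item~1 of \Cref{lem.scores}. If
the second holds, then $X\neq\emptyset$, and $t_j^c(v,X)>D_r+\Lambda-\Delta$ by
item~1 of \Cref{lem.delivery}. Since also $E_j\geq D_r+\Lambda$,
\[
  D_r-\bigl(t_j^c(v,X)\wedge E_j\bigr)<-\Lambda+\Delta\leq-\Lambda+\sigma .
\]
So for every $X$ the minimum in \eqref{eq.si} is at most $-(\Lambda-\sigma)$,
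and $v$ is low.

Case 2: every member of $M$ votes. We show that $v$ is high. Let $a$ be an
earliest and $b$ a latest voter in $M$, possibly the same one. Let $X_a$ and
$X_b$ be the sets that justify their votes. Then $b$ votes at round
$y=D_{|X_b|}+\Lambda$. Put $X=X_a\cup X_b\cup M$.

The votes of $X_a$ reached $a$ before any honest vote was sent, so
$X_a\cap M=\emptyset$. Hence $\nu(X)\geq\nu(X_a)+1$, that is,
$\beta(X)\geq\beta(X_a)+2\Lambda$. By item~1 of \Cref{lem.scores} and the voting
condition of $a$,
\[
  s_{j-1}^c(v)+\beta(X)\;\geq\;s_{j-1}^a(v)-\sigma+\beta(X_a)+2\Lambda
  \;>\;\Lambda-\sigma .
\]
Next, $b\notin X_b$, so $|X|\geq|X_b|+1$ and $D_{|X|}\geq y+\Lambda$. At round
$y$, the vote of each member of $X$ is held by some honest full node. By item~3
of \Cref{lem.delivery}, $t_j^c(v,X)\leq y+\sigma-\Delta$. Therefore
\[
  D_{|X|}-\bigl(t_j^c(v,X)\wedge E_j\bigr)\;\geq\;\Lambda-\sigma+\Delta
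  \;>\;\Lambda-\sigma .
\]
For this $X$, both entries of the minimum in \eqref{eq.si} exceed
$\Lambda-\sigma$. So $v$ is high.
\end{proofof}

\section{Proofs of \Cref{sec.necessity}}\label{app.necessity}

The line is not itself an execution of the model. The next lemma shows that each
short piece of it is one, and that its ends are far apart in time.

\begin{lemma}[The line]\label{lem.line}
Consider the line of odd length $g$, with an orderly appointer that acts on the
confirmations it has seen.
\begin{enumerate}
\item For each $1\leq i\leq g$ there is an execution $\Ex_i$ of the model in
which the honest parties are $c_{i-1}$, $c_i$ and the nodes of $G_i$, both
clients are $S$-fresh, and the views of all parties are jointly distributed as
in the line.
\item Let $W<2\Delta+(g-1)\sigma$, and suppose no appointment is issued through
round $W$. For any fixed random coins, the view of $c_g$ through round $W$ is
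the same as in the line in which $v$ is never certified and nobody is appointed.
The same holds for $c_0$ and $v'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1. The adversary corrupts all other parties and runs them, and the
appointer, as in the line. He ignores the messages that the line loses. Any two
honest parties that have a link in the model have one in the line, and delivery
over it obeys the model. It remains to check freshness for $S\geq1$. The naps of
an inner client $c_m$ start $|g-2m|\sigma$ rounds apart. This is at least
$\sigma=S+3\Delta$, because $g$ is odd. So $c_m$ is awake for at least
$3\Delta\geq\Delta+1$ rounds between its naps, and forever after them.

Item 2. Run the two lines with the same coins through round $W$. Their inputs
differ only at $c_0$, so a difference in views can first reach a position only
from its left neighbor. Put $\tau_i=\Delta+(i-1)\sigma$. We show by induction on
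$i$ that the views of the nodes of $G_i$ do not differ before round $\tau_i$.
For $i=1$ this holds because messages take $\Delta$ rounds.

Let $i<g$. The messages that $G_i$ sends before round $\tau_i$ are the same in
both lines. If $S=0$, the view of $c_i$ does not differ before round
$\tau_i+\Delta$. If $S\geq1$, then $c_i$ sleeps during
$[\tau_i+\Delta,\tau_i+\Delta+S-1]$. Every message sent to it during
$[\tau_i,\tau_i+\Delta+S-1]$ is lost, so its view does not differ before round
$\tau_i+S+2\Delta$. In both cases the bound equals $\tau_i+\sigma-\Delta$. Hence
the views of $G_{i+1}$ do not differ before round $\tau_i+\sigma=\tau_{i+1}$.

Finally, the view of $c_g$ does not differ before round
$\tau_g+\Delta=2\Delta+(g-1)\sigma>W$. The naps are symmetric under
$i\mapsto g-i$, which gives the claim for $c_0$. \qed
\end{proof}

\begin{proofof}{\Cref{thm.lower}}
We prove the randomized statement, which contains the other as the case
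$\varepsilon=0$. Let $g=2P-1$ and suppose that
$W<2\Delta+2\sigma(P-1)=2\Delta+(g-1)\sigma$. Run the search attack on the line
of length $g$. If a step cannot be carried out, the appointer issues nothing
more. The appointer is orderly and follows the plan. The set of parties and the
distribution of their keys are the same in all executions below, so it does not
matter whether the keys are known in advance. Consider the following events.
\begin{itemize}
\item[(a)] The client $c_0$ has not confirmed $v$ by round $W$; or, as a second
event, $c_g$ has not confirmed $v'$ by round $W$.
\item[(b)] For $1\leq i\leq g$: the clients $c_{i-1}$ and $c_i$ confirm
different candidates.
\item[(c)] For even $i$ with $2\leq i\leq g-1$: some set in the family of the
last panel appointed is filled with nodes of $G_i$, and $c_{i-1}$ or $c_i$ never
confirms.
\end{itemize}
Each event has probability at most $\varepsilon$. For (a), item~2 of
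\Cref{lem.line} lets us pass to the line with a single candidate. As in item~1,
this is an execution in which the end client and the group next to it are
honest. The end client never sleeps, so the event violates the wait. Event (b)
violates safety in $\Ex_i$. Event (c) violates recovery in $\Ex_i$, since the
last panel is good there. There are $2+(2P-1)+(P-1)=3P$ events and
$3P\varepsilon<1$. So in some run none of them occurs. Fix such a run.

We show by induction on $j=0,\dots,k$ that, after $j$ attempts, the appointer
has an even $e$ such that $c_e$ and $c_{e+2P_j-1}$ have confirmed different
candidates. For $j=0$, take $e=0$ and use (a). Let $j\geq1$, and let $e$ be the
index after $j-1$ attempts. Put $e_l=e+2lP_j$ for $0\leq l\leq\nu_j+1$. Since
$P_{j-1}=(\nu_j+1)P_j$, the clients known to disagree are $c_{e_0}$ and
$c_{e_{\nu_j+1}-1}$. Attempt $j$ uses the groups $G_{e_1},\dots,G_{e_{\nu_j}}$.
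If step~4 waited forever, this panel would be the last one and an event (c)
would occur. So for $1\leq l\leq\nu_j$ the clients $c_{e_l-1}$ and $c_{e_l}$
both confirm, and by (b) they agree. It follows that $c_{e_l}$ and
$c_{e_{l+1}-1}$ disagree for some $0\leq l\leq\nu_j$. The index $e_l$ is even,
which completes the induction.

Since $P_k=1$, there is an $e$ such that $c_e$ and $c_{e+1}$ confirm different
candidates. This is an event (b), a contradiction.
\end{proofof}

\begin{proofof}{\Cref{thm.exact}}
Necessity is \Cref{thm.lower}. For sufficiency, apply
\Cref{thm.safety,thm.liveness} with $P=\prod_j(\nu_j+1)$. A layer with a given
wait also has every larger wait.
\end{proofof}

\begin{proofof}{\Cref{cor.limits}}
Every layer recovers for the empty plan, so \Cref{thm.lower} gives
$W\geq2\Delta$. Every width is at least $1$, so a plan of length $k$ gives
$W\geq2\Delta+2\sigma(2^k-1)$. For fixed $W$ this bounds $k$, and if $k\geq1$ it
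also bounds $S\leq\sigma$.
\end{proofof}

\begin{proofof}{\Cref{prop.late}}
Let the layer have wait $W$. Take the line with $S=0$ and an odd length $g$ with
$2\Delta g>W$. Add latecomers that start at round $W+1$ and are linked to all
parties. At round $W+1$, appoint one panel, of the first type of the plan,
filled with them. By item~2 of \Cref{lem.line} and the wait, $c_0$ confirms $v$
and $c_g$ confirms $v'$ by round $W$. Since the latecomers are linked to
everyone, they can be left uncorrupted in every $\Ex_i$, and the panel counts as
good there. By recovery and safety in $\Ex_i$, the clients $c_{i-1}$ and $c_i$
both confirm, and they agree. This holds for all $1\leq i\leq g$, so $v=v'$, a
contradiction.
\end{proofof}

\end{document}
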